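# CODE SPECTRUM AND RELIABILITY FUNCTION: THE HIGH-SNR GAUSSIAN CHANNEL BELOW THE LINEAR PROGRAMMING RATE

Claude

*Autonomous unpublished manuscript*

> An inequality for the spectrum of an arbitrary finite point set is obtained by counting quadruples of points. It implies that, for the Gaussian channel with signal-to-noise ratio $A$, the random coding exponent is exact when $R_{\rm crit}-\frac12\ln\frac{\pi}{e}-\varepsilon+\frac1{2A}\le R\le R_{\rm crit}$. Here $\varepsilon>0$ is a small absolute constant, which is not computed. For $A\ge140$ this enlarges Burnashev's interval. For all sufficiently large $A$ the interval contains rates at which Delsarte's linear program cannot guarantee even one pair of codewords as close as those responsible for the errors of a random code.

## § 1. Introduction and main results

A codeword $x\in\mathbb R^n$ with $\|x\|^2=An$ is sent over a channel that adds an independent standard Gaussian variable to each coordinate. Let $P_{\rm e}(R,A,n)$ be the least average error probability of a code with $\lceil e^{Rn}\rceil$ such codewords. The reliability function is
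$$E(R,A)=\limsup_{n\to\infty}\frac1n\ln\frac1{P_{\rm e}(R,A,n)}.$$
Define $\tau\in(0,1)$ by $A=4\tau/(1-\tau^2)$, and put
$$R_{\rm crit}(A)=-\tfrac12\ln(1-\tau),\qquad R_0(A)=\min_{|\rho|<1}\Big\{\frac{A(1-\rho)}4-\frac12\ln(1-\rho^2)\Big\}.\tag{1}$$
The minimum is attained at $\rho=\tau$. Shannon [1] found $E(R,A)$ for $R\ge R_{\rm crit}$ and proved that
$$E(R,A)\ge R_0(A)-R,\qquad R\le R_{\rm crit},\tag{2}$$
with equality at $R_{\rm crit}$. Just below $R_{\rm crit}$, a random code typically confuses codewords whose normalized inner product is $\tau$.

Upper bounds based on the code spectrum were developed in [2–5]. Barg and McGregor [3] observed that, under restrictions on $A$, they make (2) an equality on an interval. Burnashev [5] removed the restrictions. For $A>2.288$ his interval is
$$R_{\rm crit}-0.06866\le R\le R_{\rm crit},\tag{3}$$
with the constant rounded. Its left end is the Kabatiansky–Levenshtein bound [6] on the rate of a spherical code with inner products at most $\tau$.

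That bound was recently improved in [8], and Salmon [9] found the best rate $R_{\rm LP}(\tau)$ that Delsarte's linear program can give. By [9, Remark 1.3],
$$R_{\rm LP}(\tau)=R_{\rm crit}(A)-\tfrac12\ln\frac\pi e+o(1),\qquad A\to\infty,\tag{4}$$
where $\frac12\ln\frac\pi e\approx0.07236$. Below $R_{\rm LP}(\tau)$ the program is consistent with there being no inner product greater than $\tau$. So (4) is the natural limit for the approach of [2–5]. The main result of this paper passes that limit.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that, for every $A>0$,*
$$E(R,A)=R_0(A)-R\qquad\text{whenever}\quad R_{\rm crit}-\frac12\ln\frac\pi e-\varepsilon+\frac1{2A}\le R\le R_{\rm crit}.\tag{5}$$

*Remark 1.* The interval (5) is empty for small $A$ and wider than (3) for $A\ge140$. By (4), its left end is below $R_{\rm LP}(\tau)-\varepsilon/2$ for all sufficiently large $A$. The proof gives a very small $\varepsilon$, and it does not determine $E(R,A)$ at lower rates.

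The method also applies without a power constraint. The *$\alpha$-energy* of a periodic set in $\mathbb R^n$ is the mean, over its points $x$, of $\sum_{x'\ne x}e^{-\alpha\|x-x'\|^2}$. A random lattice of density one has expected energy $(\pi/\alpha)^{n/2}$. Cohn and de Courcy-Ireland [11] proved this value optimal up to a factor $1+o(1)$ for $\alpha<4\pi/e$.

**Theorem 2.** *There are constants $\alpha_*>\pi^2/2$ and $c_*>0$ with the following property. For fixed $0<\alpha<\alpha_*$ and all large $n$, every periodic set with one point per unit volume has $\alpha$-energy at least $c_*(\pi/\alpha)^{n/2}$.*

The value $\pi^2/2$ corresponds to the exact exponent of the Cohn–Elkies packing bound [7], determined in [8, Chapter 1].

Several ideas used below come from earlier work. Test functions with prescribed Fourier symmetry, analyzed by the saddle point method, appear in [8]. The function $w_0$ of § 3 was found from an obstacle problem for subharmonic functions, a point of view taken from [9]. Passing the Cohn–Elkies bound for packings is the subject of the preprint [10], which estimates pair counts in separated spherical codes and prompted us to consider more than two points. No result of [8–10] is used in the proofs. A packing bound would not by itself give theorem 1, which requires exponentially many close neighbors per codeword.

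In § 2 we prove the four-point inequality (proposition 1), which is the main new tool. In § 3 it is turned into a bound for the spectrum (proposition 3). Theorems 1 and 2 are proved in § 4 and § 5. Two auxiliary statements are proved in the Appendix.

## § 2. The four-point inequality

Put $N=n/2$ and $v(x)=\pi\|x\|^2/N$. The letter $K$ denotes absolute constants, which may change from line to line.

Let $X\subset\mathbb R^n$ consist of $M$ points. Its *spectrum* is the measure
$$\nu=M^{-1}\sum_{x,x'\in X}\delta_{v(x-x')}$$
on $[0,\infty)$. Its *dual spectrum* $\hat\nu$ is the image of the measure $M^{-1}\big|\sum_{x\in X}e^{2\pi i(\xi,x)}\big|^2d\xi$ under the map $\xi\mapsto v(\xi)$. For $\operatorname{Re}w>0$ let
$$\Theta(w)=\int e^{-Nwv}d\nu=\frac1M\sum_{x,x'}e^{-\pi w\|x-x'\|^2},\qquad \hat\Theta(w)=\int e^{-Nwv}d\hat\nu .$$
The Fourier transform of a Gaussian gives
$$\Theta(w)=w^{-N}\hat\Theta(1/w).\tag{6}$$

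Let $G_b$ be the matrix $(e^{-\pi b\|x-x'\|^2})_{x,x'\in X}$, and let $B=B(X)$ be the operator norm of $G_1$. Then $\Theta(1)=\hat\Theta(1)\le B$. Both functions are nonincreasing on the positive axis, so (6) gives
$$|\Theta(w)|,\ |\hat\Theta(w)|\le B(\operatorname{Re}w)^{-N},\qquad 0<\operatorname{Re}w\le1.\tag{7}$$
We also have
$$\|G_b\|\le Bb^{-N}\quad(0<b\le1),\qquad\quad \sum_{x\in X}e^{-2\pi\|x-y\|^2}\le B\quad(y\in\mathbb R^n).\tag{8}$$
The first inequality follows by comparing the Fourier transforms of the two kernels. For the second, write $e^{-\pi\|x-y\|^2}$ as the inner product of unit vectors $\varphi_x,\varphi_y$ in $L^2$. The Gram matrix of $(\varphi_x)_{x\in X}$ is $G_1$, so $\sum_x(\varphi_x,\varphi_y)^2\le B$.

On an arc of the unit circle, (7) can be improved.

**Proposition 1.** *Let $w=\beta+ia$, where $|w|=1$, $a>0$ and $0<\beta\le1/9$. Then*
$$|\Theta(w)|=|\hat\Theta(w)|\le B\,|w-i|^{-N}.\tag{9}$$

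*Proof.* The equality follows from (6). Put
$$\Phi(y)=\Big|\sum_{x\in X}e^{-\pi w\|y-x\|^2}\Big|^2,\qquad b=\frac{1-a}\beta,\qquad b'=\frac\beta a .$$
Then $b,b'<1$. By the Cauchy–Schwarz inequality, used before and after Fourier inversion,
$$M|\Theta(w)|^2\le\sum_{x\in X}\Phi(x)\le\big(M\hat\Theta(b)\big)^{1/2}S^{1/2},\qquad S=\int|\hat\Phi(\xi)|^2e^{\pi b\|\xi\|^2}d\xi .\tag{10}$$
With $u=x_1-x_2$ and $\mu=(x_1+x_2)/2$, the Fourier transform of $\Phi$ is
$$\hat\Phi(\xi)=(2\beta)^{-N}\sum_{x_1,x_2}\exp\Big\{-\frac{\pi\beta\|u\|^2}2-\frac{\pi\|\xi-au\|^2}{2\beta}-2\pi i(\xi,\mu)\Big\}.$$
Let $u',\mu'$ correspond to a second pair $x_3,x_4$. Put $\bar u=(u+u')/2$ and $d=u-u'$. We expand $|\hat\Phi|^2$, evaluate the Gaussian integrals using $1/\beta-b=1/b'$ and $a^2+\beta^2=1$, and take absolute values. This gives
$$S\le(2\beta)^{-2N}b'^N\sum_{x_1,\dots,x_4}\exp\Big\{-\pi\Big[b\|\bar u\|^2+b'\|\mu-\mu'\|^2+\frac{\|d\|^2}{4\beta}\Big]\Big\}.$$

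Write $d_{jk}=\|x_j-x_k\|^2$. By the parallelogram law, the square bracket equals
$$\tfrac12(b\,d_{12}+b'd_{13})+\tfrac12(b\,d_{34}+b'd_{24})+\tfrac14\Big(\frac a\beta-\frac\beta a\Big)\|d\|^2 .$$
The coefficient of $\|d\|^2$ is at least 2. By the inequality between geometric and arithmetic means, and by symmetry, the sum over quadruples is at most
$$\sum_{x_1,x_2,x_3}e^{-\pi b\,d_{12}-\pi b'd_{13}}\sum_{x_4}e^{-2\pi\|x_4-(x_2+x_3-x_1)\|^2}\le B\,(G_b\mathbf 1,G_{b'}\mathbf 1)\le B^3M(bb')^{-N}.$$
Here (8) was used. Hence $S\le B^3M(2\beta)^{-2N}b^{-N}$. Now (10) and (7) give $|\Theta(w)|^2\le B^2(2\beta b)^{-N}$. Finally, $2\beta b=2-2a=|w-i|^2$. ▲

**Example.** The theta series of an even unimodular lattice satisfies $\Theta(w)=\Theta(w-i)=(w-i)^{-N}\Theta(1/(w-i))$. Thus (9) imposes on an arbitrary set the growth that such a lattice has for arithmetic reasons.

We next extend (9) off the circle. Put $\zeta(w)=w/(w-i)$.

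**Proposition 2.** *There is an absolute constant $K_0$ such that, if $\zeta=\zeta(w)$ satisfies $0\le\operatorname{Re}\zeta\le1$ and $\operatorname{Im}\zeta\ge10$, then for all $\lambda\ge1$*
$$\lambda^{-N}|\Theta(w/\lambda)|\le B\,|w-i|^{-N}\exp\{K_0Ne^{-2\pi\operatorname{Im}\zeta}\}.\tag{11}$$
*The same holds for $\hat\Theta$.*

*Proof.* With $t=\operatorname{Im}\zeta$ we have
$$w-i=\frac{i}{\zeta-1},\qquad |w|=\frac{|\zeta|}{|\zeta-1|},\qquad \operatorname{Re}w=\frac{t}{|\zeta-1|^2},\qquad \operatorname{Re}\frac1w=\frac t{|\zeta|^2}.$$
Consider $H(\zeta)=(w-i)^N\Theta(w)$ in the half-strip $0\le\operatorname{Re}\zeta\le1$, $t\ge9$. By (7), $|H|\le Be^N$ there. Moreover, $|H|\le B$ on three half-lines: on $\operatorname{Re}\zeta=1$ by (7), on $\operatorname{Re}\zeta=0$ by (6) and (7), and on $\operatorname{Re}\zeta=\frac12$ by (9).

In each of the two half-strips of width $\frac12$, the base $t=9$ has harmonic measure at most $Ke^{-2\pi t}$. The two-constants theorem therefore gives (11) for $\lambda=1$ and all $t\ge9$.

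As $\lambda$ grows, $\zeta(w/\lambda)$ moves along a circle through 0 and 1. It leaves the half-strip through $\operatorname{Re}\zeta=0$ at some $\lambda=\lambda_0$, and until then its height changes by at most $\frac12$. Since $\operatorname{Im}w\le1$, we have $\lambda|w/\lambda-i|\ge|w-i|$. After enlarging $K_0$, this proves (11) for $\lambda\le\lambda_0$. For $\lambda\ge\lambda_0$, (6) and (7) give
$$\lambda^{-N}|\Theta(w/\lambda)|\le|w|^{-N}\hat\Theta\big(\operatorname{Re}(\lambda_0/w)\big)\le B|w-i\lambda_0|^{-N}\le B|w-i|^{-N}.$$
The argument is symmetric in $\Theta$ and $\hat\Theta$. ▲

## § 3. Inequality (9) and the code spectrum

For a small $\eta\ge0$ define, in the strip $-1<\operatorname{Re}z<2$,
$$w_0(z)=\frac z{1-z}\cot\frac{\pi z}2,\qquad w(z)=w_0(z)\,e^{\eta(1-2z-\pi\cos\pi z)},\qquad m(z)=\int_0^z\frac{u\,w'(u)}{w(u)}\,du .$$
The function $w$ is holomorphic and has no zeros there. If $m_0$ denotes $m$ at $\eta=0$, then
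$$m_0'(z)=\frac1{1-z}-\frac{\pi z}{\sin\pi z},\qquad m(z)=m_0(z)+\eta(\sin\pi z-\pi z\cos\pi z-z^2).\tag{12}$$
We also have
$$w(1-z)=1/w(z),\qquad m(1-z)=m(z)-\ln w(z).\tag{13}$$
The second identity holds at $z=\frac12$, and its two sides have the same derivative. Put
$$V(s)=s/w(s),\qquad w_*=w(1)=\tfrac\pi2e^{\eta(\pi-1)},\qquad v_*=V(1)=1/w_* .$$
By (13), $m(1)=\ln w_*$. The next lemma is proved in the Appendix.

**Lemma 1.** *There are $T\ge50$, $0<\eta<1/10$, $1<s_1<2$ and $c>0$ with the following properties, where $z=s+it$, $0\le s\le s_1$ and $|t|\le T$.*

(a) *$\operatorname{Re}w(z)>0$, $w'(s)>0$, $V'(s)>0$, and $v_1:=V(s_1)<2/\pi$.*

(b) $\operatorname{Re}[m(z)-V(s)w(z)]\le m(s)-s-ct^2$.

(c) $\operatorname{Re}m(1+it)\le\ln\operatorname{Re}w(1+it)-ct^2$.

(d) $\operatorname{Re}m(s+iT)\le-3$.

(e) *If $t=T$ and $s\le1$, then $\zeta=\zeta(w(z))$ satisfies the conditions of proposition 2, and*
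$$\operatorname{Re}m(z)-\ln|w(z)-i|+K_0e^{-2\pi\operatorname{Im}\zeta}\le-c .$$

These constants are fixed from now on. In particular, $w_*>\pi/2$.

Define $p$ on $[0,v_1]$ by $p(V(s))=m(s)-s$. Then $p'(V(s))=-w(s)$, so $p$ is decreasing and concave. Hence
$$p(v)\le m(s)-w(s)v,\qquad\text{with equality at }v=V(s).\tag{14}$$
Also $p(0)=0$ and $p(v_*)=-\ln(ev_*)\ge-v_*$, so $p(v)\ge-v$ on $[0,v_*]$. Put
$$f(v)=\begin{cases}e^{Np(v)},&v\le v_1,\\0,&v>v_1,\end{cases}\qquad\qquad D(X)=\max_{x\in X}\sum_{x'\in X}f(v(x-x')).$$

**Proposition 3.** *For all large $n$ and every $X\subset\mathbb R^n$ with $\ln|X|\le n^2$,*
$$\int f\,d\hat\nu\le K\,D(X).\tag{15}$$

*Proof.* Introduce the real-valued function
$$F(v)=\frac{\sqrt N}{i}\int_{1/2-iT}^{1/2+iT}e^{N[m(z)-vw(z)]}\,dz .$$
For $\lambda\ge1$, let $\nu_\lambda$ be the image of $\lambda^{-N}\nu$ under $v\mapsto v/\lambda$, and let $\hat\nu_\lambda$ be the image of $\hat\nu$ under $v\mapsto\lambda v$. Their transforms are $\lambda^{-N}\Theta(w/\lambda)$ and $\hat\Theta(\lambda w)$. By (6) and (13),
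$$e^{Nm(z)}\hat\Theta(\lambda w(z))=e^{Nm(1-z)}\lambda^{-N}\Theta(w(1-z)/\lambda).\tag{16}$$
Integrating over $z$ gives
$$\int F\,d\nu_\lambda=\int F\,d\hat\nu_\lambda .\tag{17}$$

*The range $v\le v_1$.* Let $v=V(s)$. Move the contour to the vertical segment through $s$, joined to the endpoints by horizontal segments. The derivative of $m(z)-vw(z)$ vanishes at $z=s$, and its second derivative there is $w'(s)V'(s)>0$. By (b), Laplace's method applies uniformly in $s\in[0,s_1]$.

By (a) and (d), the horizontal segments contribute $O(\sqrt Ne^{-3N})$. This is negligible, since $p(v)\ge-w(s_1)v_1=-s_1>-2$. Thus, for large $n$,
$$K^{-1}f(v)\le F(v)\le Kf(v),\qquad 0\le v\le v_1.\tag{18}$$

*The range $v>v_1$.* For a positive measure $\kappa$ on $[0,\infty)$ put
$$\|\kappa\|=\sup_{v\ge v_*}(ev)^{-N}\kappa([0,v]).$$
Both $\|\nu\|$ and $\|\hat\nu\|$ are finite, the latter because $\hat\nu([0,v])\le M(ev)^N$. Also $\|\nu_\lambda\|\le\|\nu\|$ and $\|\hat\nu_\lambda\|\le\|\hat\nu\|$. For $Y>0$ and $v'\ge v_*$, integration by parts gives
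$$Y^N\int_{v>v'}e^{-NYv}d\kappa\le\|\kappa\|\,N\int_{Yv'}^\infty(ue^{1-u})^Ndu\le K\sqrt N\,\|\kappa\| .\tag{19}$$

Move the contour to $\operatorname{Re}z=1$ and write $F=F_1+F_2$. Here $F_1$ comes from the vertical segment and $F_2$ from the two horizontal ones. For $\kappa=\nu_\lambda$ or $\kappa=\hat\nu_\lambda$,
$$\int_{v>v_1}F\,d\kappa=\int_{v>v_1}F_1\,d\kappa-\int_{v\le v_1}F_2\,d\kappa+\int F_2\,d\kappa .$$
Each of the three terms is exponentially small, with an absolute exponent $\delta>0$.

1. By (c), $|F_1(v)|\le\sqrt N\int_{-T}^Te^{-cNt^2}Y^Ne^{-NYv}dt$, where $Y=\operatorname{Re}w(1+it)$. For $t$ near 0, the number $Yv_1$ is near $v_1/v_*>1$, so the middle integral in (19) is exponentially small. For other $t$ the factor $e^{-cNt^2}$ is exponentially small. The first term is therefore $O(e^{-\delta N}\|\kappa\|)$.
2. By (d), the second term is at most $\sqrt Ne^{-3N}(ev_1)^N\|\kappa\|$ in absolute value.
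3. By (16), the third term is bounded by $\sqrt N\max|e^{Nm(z)}\lambda^{-N}\Theta(w(z)/\lambda)|$, the maximum being over $z=s\pm iT$ with $0\le s\le1$. By proposition 2, (e) and complex conjugation, this is at most $\sqrt Ne^{-cN}B$.

*Removing the norms.* Put $I=\int f\,d\nu$, $\hat I=\int f\,d\hat\nu$ and $\Delta=e^{-\delta N}(B+\|\nu\|+\|\hat\nu\|)$. The function $f$ is nonincreasing, so (17), (18) and the three estimates give
$$\int f\,d\nu_\lambda\le K\Big(\int f\,d\hat\nu_\lambda+\Delta\Big)\le K(\hat I+\Delta).$$
The left side equals $I$ at $\lambda=1$, and it is always at least $(e\lambda v_*)^{-N}\nu([0,\lambda v_*])$. Hence $I+\|\nu\|\le K(\hat I+\Delta)$. Exchanging $\nu$ and $\hat\nu$ gives $\hat I+\|\hat\nu\|\le K(I+\Delta)$. For large $n$ the norms in $\Delta$ can be absorbed. Since $I\le D(X)$, we obtain
$$\hat I+\|\nu\|+\|\hat\nu\|\le K\big(D(X)+e^{-\delta N}B(X)\big).\tag{20}$$

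*Removing $B$.* Since $e^{-Nv}\le f(v)$ on $[0,v_*]$, (19) and (20) give
$$\Theta(1)\le I+K\sqrt N\|\nu\|\le K\sqrt N\big(D(X)+e^{-\delta N}B(X)\big).$$
The last expression also bounds $\Theta_{X'}(1)$ for every nonempty $X'\subset X$, because neither $D$ nor $B$ increases on passing to a subset. On the other hand (see Appendix),
$$B(X)\le(1+\ln M)\max_{X'\subset X}\Theta_{X'}(1).\tag{21}$$
As $\ln M\le n^2$, it follows that $B(X)\le Kn^3D(X)$ for large $n$. Substituting this into (20) proves (15). ▲

## § 4. Proof of theorem 1

For a code $\mathcal C=\{x_1,\dots,x_M\}$ with $\|x_j\|^2=An$, put
$$U(\mathcal C)=\max_j\sum_{k\ne j}e^{-\|x_j-x_k\|^2/8},\qquad s_A=\frac{A(1-\tau)}2=\frac{2\tau}{1+\tau}\in(0,1).$$
We first bound $U(\mathcal C)$ from below and then compare it with the error probability.

**Proposition 4.** *If $\ln M=Rn+o(n)$ and $R>R_0(A)-m(s_A)/2$, then*
$$U(\mathcal C)\ge e^{n(R-R_0(A))-o(n)}.$$

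*Proof.* Write $s=s_A$ and $w=w(s)$, and let $X=\mathcal C/\sqrt{8\pi w}$. By (14) and $f(0)=1$,
$$D(X)\le1+e^{Nm(s)}U(\mathcal C).\tag{22}$$

Let $\omega$ be the uniform probability measure on the sphere containing $X$, and let $\kappa$ be the image of $|\hat\omega(\xi)|^2d\xi$ under $\xi\mapsto v(\xi)$. The mean of $\sum_xe^{2\pi i(\xi,x)}$ over the directions of $\xi$ is $M\hat\omega(\xi)$. So Jensen's inequality gives $\hat\nu\ge M\kappa$. For fixed $r>0$, by (1),
$$\int e^{-Nrv}d\kappa=r^{-N}\iint e^{-\pi\|x-x'\|^2/r}d\omega\,d\omega=\exp\Big\{-N\Big[\ln r+2R_0\Big(\frac A{rw}\Big)\Big]+o(n)\Big\}.$$
Since $R_0'(A)=(1-\tau)/4$, the derivative of the square bracket at $r=1/w$ is $w(1-s)=V(1-s)$. By Chernoff's bound, the normalized measure $e^{-Nv/w}d\kappa$ concentrates at this point, which lies in $(0,v_1)$. At this point (13) and (14) give $p(v)=m(s)-\ln w-v/w$. Therefore
$$\int f\,d\hat\nu\ge Me^{Nm(s)-o(n)}\,w^{-N}\!\int e^{-Nv/w}d\kappa=e^{Nm(s)+n(R-R_0(A))-o(n)}.$$
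By assumption, the right side tends to infinity. The claim now follows from (15) and (22). ▲

An additive lower bound for the error probability is stated for all codes in [5, Proposition 3]. Some restriction is needed there: a random code with $R_{\rm crit}<R<\frac12\ln(1+A)$ has union bound exponent $R_0-R$, which is smaller than its error exponent. We therefore prove the version that we use. Put
$$E_{\rm crit}=R_0-R_{\rm crit}=\frac\tau{1+\tau}-\frac12\ln(1+\tau)\le\frac12\ln\frac e2 .\tag{23}$$

**Proposition 5.** *Fix $A$ and $E>E_{\rm crit}$. For large $n$, every code $\mathcal C$ with error probability $P_{\rm e}\le e^{-nE}$ has a subcode $\mathcal C'$ with $|\mathcal C'|\ge|\mathcal C|/4$ and $U(\mathcal C')\le e^{-nE+O(\sqrt n)}$.*

*Proof.* Let $p_j(y)$ be the output density for $x_j$, and let $\pi_j=p_j/\sum_kp_k$. At each $y$,
$$\sum_{j:\,\pi_j\le1/2}p_j\le2\Big(\sum_jp_j-\max_jp_j\Big).$$
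So at least half of the codewords satisfy
$$\int_{\pi_j\le1/2}p_j\,dy\le4e^{-nE}.\tag{24}$$
Discard the others. This only increases the remaining $\pi_j$, so (24) still holds. From now on all notation refers to the remaining $M$ codewords, and we may assume $M\ge2$.

Put $L_j=-\ln\pi_j$ and
$$\chi_j=\min\Big\{1,\frac{[L_j-\ln2]_+}{\sqrt n}\Big\},\qquad g_j=\chi_j^2\sqrt{p_j},$$
$$Z=\int\Big(\sum_jg_j\Big)^2dy,\qquad \Sigma=\sum_{j\ne k}\int\sqrt{p_jp_k}\,dy=\sum_{j\ne k}e^{-\|x_j-x_k\|^2/8}.$$
We have $\|\nabla\chi_j\|\le2\sqrt A$. If $\pi_j\le\frac12$, then $\sqrt{p_j}\le\sum_{k\ne j}\sqrt{p_k}$. Hence
$$\int\Big(\sum_{j:\,\pi_j\le1/2}\sqrt{p_j}\Big)^2dy\le2\Sigma .\tag{25}$$

We claim that $Z\le\Sigma/2$ for large $n$. Suppose otherwise, and let $(J,J',\mathsf y)$ have density $g_j(y)g_k(y)/Z$. Put
$$\mathsf x=x_J,\qquad \mathsf x'=x_{J'},\qquad W=\mathsf y-\frac{\mathsf x+\mathsf x'}2,\qquad \rho=\frac{\mathbf E(\mathsf x,\mathsf x')}{An},\qquad u=\frac{A(1-\rho)}4 .$$
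The gradient in $y$ of $\ln(g_Jg_{J'})$ is $-W+\theta$, where $\theta=2\nabla\chi_J/\chi_J+2\nabla\chi_{J'}/\chi_{J'}$. By (25) and $Z>\Sigma/2$, we have $\mathbf E\|\theta\|^2=O(1)$. Integration by parts gives $\mathbf E(W-\theta,W)=n$ and $\mathbf E(W-\theta,\mathsf x)=\mathbf E(W-\theta,\mathsf x')=0$. Thus, with errors $O(\sqrt n)$,
$$\mathbf E\|W\|^2=n,\qquad \mathbf E\|\mathsf y-\mathsf x\|^2=n(1+2u),$$
$$\mathbf E(\mathsf x,\mathsf y)=\frac{An(1+\rho)}2,\qquad \mathbf E\|\mathsf y\|^2=n+\frac{An(1+\rho)}2 .$$

Given $\mathsf y$, the vectors $\mathsf x,\mathsf x'$ are independent with a common mean $\mu$. So
$$An\rho=\mathbf E\|\mu\|^2\ge[\mathbf E(\mathsf x,\mathsf y)]^2/\mathbf E\|\mathsf y\|^2 .$$
This simplifies to $\rho\ge A(1-\rho^2)/4-o(1)$. Hence $\rho\ge\tau-o(1)$, that is, $u\le\tau/(1+\tau)+o(1)$.

The logarithmic gradient of the density of $\mathsf y$ given $J$ is $\mathbf E[-W+\theta\mid J,\mathsf y]$. Its mean square, the Fisher information, is
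$$\mathcal I=\mathbf E\|W\|^2-\tfrac14\mathbf E\|\mathsf x'-\mu\|^2+O(\sqrt n)=n(1-u)+O(\sqrt n).$$
Stam's inequality [12] states that a density on $\mathbb R^n$ with Fisher information $\mathcal I$ has entropy at least $\frac n2\ln(2\pi en/\mathcal I)$. By Jensen's inequality, this also holds for the averages over $J$. So the mean Kullback–Leibler divergence of the law of $\mathsf y$ given $J$ from $p_J$ is at most
$$n\big[u+\tfrac12\ln(1-u)\big]+O(\sqrt n)\le nE_{\rm crit}+o(n).$$
Here we used that $u+\frac12\ln(1-u)$ increases on $[0,\frac12]$. But this law is supported on $\{\pi_J\le\frac12\}$, so by (24) the divergence is at least $nE-\ln4$. This contradiction proves the claim.

Now consider the measure $\sqrt{p_jp_k}\,dy$ on triples $(j,k,y)$ with $j\ne k$. Its total mass is $\Sigma$. For each pair, $L_j-L_k$ is centered Gaussian with variance $\|x_j-x_k\|^2\le4An$. So the triples with $|L_j-L_k|\le2\sqrt{An}$ have mass at least $2\Sigma/3$. Those with $\chi_j=\chi_k=1$ have mass at most $Z\le\Sigma/2$. Thus mass at least $\Sigma/6$ lies on triples with
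$$L_j,L_k\le L:=\ln2+(1+2\sqrt A)\sqrt n .$$

At each $y$, at most $e^L$ indices satisfy $L_k\le L$. For such a pair with $p_j\le p_k$, we have $\pi_j\le\frac12$ and $\sqrt{p_jp_k}\le e^{L/2}p_j$. By (24), $\Sigma/6\le8Me^{3L/2}e^{-nE}$. It remains to discard the codewords whose sum over $k\ne j$ exceeds $2\Sigma/M$. ▲

We now prove theorem 1 with $\varepsilon=\eta/5$. Let $R<R_{\rm crit}$ lie in the interval (5). This forces $A>5$. Since
$$1-s_A=\frac{1-\tau}{1+\tau}\le\frac1A,$$
we have $s_A>3/4$. By (12), $m_0'\le1$ on $[0,1]$, and the coefficient of $\eta$ in $m(s)$ is at least $\frac12$ on $[\frac34,1]$. Together with $m_0(1)=\ln(\pi/2)$ and (23), this gives
$$m(s_A)\ge\ln\frac\pi2-\frac1A+\frac\eta2>\ln\frac\pi2-\frac1A+2\varepsilon\ge2(R_0-R).$$
So proposition 4 applies at rate $R$.

Suppose that $E(R,A)>E>R_0-R$. Then $E>E_{\rm crit}$. For infinitely many $n$, proposition 5 gives codes of rate $R-o(1)$ with $U\le e^{-nE+o(n)}$, contrary to proposition 4. Hence $E(R,A)\le R_0-R$, and (2) completes the proof. ▲

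## § 5. Proof of theorem 2

We first show that, for large $n$, a periodic set $\mathcal P$ with $\varrho$ points per unit volume, where $1\le\varrho\le e^{O(n)}$, satisfies
$$\varrho\le K\,D(\mathcal P).\tag{26}$$
Let $\Omega$ be the volume of a ball of radius $n^2$. Some such ball contains a subset $X\subset\mathcal P$ of $M=\lceil\varrho\Omega\rceil$ points, and $\ln M=O(n\ln n)$.

Put $b=n^{-1/2}$ and $\gamma(y)=(2b)^Ne^{-2\pi b\|y\|^2}$. This density has mass $1-o(1)$ in $\|y\|\le n$, and a ball of radius $n^2+n$ has volume at most $e\Omega$. By (6) and the Cauchy–Schwarz inequality,
$$\hat\Theta(\sqrt n)=b^N\Theta(b)=\frac1M\int\Big(\sum_{x\in X}\gamma(y-x)\Big)^2dy\ge(1-o(1))\frac M{e\Omega}\ge\frac\varrho3 .$$
The range $v>v_1$ contributes at most $e^{-Nv_1(\sqrt n-1)}\hat\Theta(1)=o(1)$ to the left side, since $\hat\Theta(1)\le M$. On $[0,v_1]$ we have $e^{-N\sqrt n\,v}\le f(v)$. Thus $\int f\,d\hat\nu\ge\varrho/4$, and (26) follows from proposition 3.

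Put $\alpha_*=\pi w_*>\pi^2/2$. Take a periodic set of density one with $\alpha$-energy $\mathcal E$. Delete the points whose individual energy exceeds $2\mathcal E$, and multiply the rest by $\sqrt{\alpha/\alpha_*}$. The resulting set $\mathcal P$ has density at least $\frac12(\alpha_*/\alpha)^N$, which tends to infinity. By (14) with $s=1$, we have $D(\mathcal P)\le1+2w_*^N\mathcal E$. Now (26) gives
$$\mathcal E\ge c_*(\alpha_*/\alpha)^Nw_*^{-N}=c_*(\pi/\alpha)^{n/2}.\qquad▲$$

*Remark 2.* If $v(x-x')>v_1$ for all distinct points of $\mathcal P$, then $D(\mathcal P)=1$. So (26) also bounds the sphere packing density by $K(ev_1/4)^{n/2}$. As $v_1<2/\pi$, this is exponentially below the Cohn–Elkies value $(e/2\pi)^{n/2+o(n)}$ found in [8]. We claim no priority for this consequence; see [10].

## APPENDIX

**Proof of formula (21).** Let $\Lambda$ be the maximum in (21). Order the points so that a nonnegative unit eigenvector of $G_1$ with eigenvalue $B$ has coordinates $a_1\ge\dots\ge a_M$, and put $a_{M+1}=0$. In the norm $(G_1a,a)^{1/2}$, the indicator of the first $j$ points has length at most $\sqrt{j\Lambda}$. By the triangle inequality,
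$$\sqrt{B/\Lambda}\le\sum_j(a_j-a_{j+1})\sqrt j=\sum_ja_j\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j\le M}\frac1j\Big)^{1/2}.\qquad▲$$

**Proof of lemma 1.** We choose $T$, then $\eta$, then $s_1$ and $c$. Put $Y(t)=t^{-1}\tanh(\pi t/2)$. This function decreases from $\pi/2$ on $t>0$. Direct substitution gives the first identity below. The second holds at $t=0$ and follows by differentiation from (12):
$$w_0(1+it)=(1+it)Y(t),\qquad \operatorname{Re}m_0(1+it)=\ln Y(t).\tag{27}$$
By (13),
$$\operatorname{Re}w_0(it)=\frac1{(1+t^2)Y(t)},\qquad \operatorname{Re}m_0(it)=-\tfrac12\ln(1+t^2).\tag{28}$$

*Properties* (d) *and* (e). Let $z=s+it$ with $0\le s\le1$ and $t\to\infty$, and put $q=e^{i\pi z}$. Then
$$w_0(z)-i=\frac{-i}{1-z}\Big(1+\frac{2zq}{1-q}\Big),\qquad m_0'(z)=\frac1{1-z}+\frac{2\pi izq}{1-q^2}.$$
Integrating, we get
$$\operatorname{Re}m_0(z)=-\ln|1-z|+\operatorname{Re}(2zq+2iq/\pi)+O(te^{-3\pi t}).$$
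The constant of integration is zero by (27). Since $z(1-z)=t^2+O(t)$,
$$\begin{aligned}\operatorname{Re}m_0(z)-\ln|w_0(z)-i|&=\operatorname{Re}\big[2iq/\pi-2z(1-z)q^2\big]+O(t^3e^{-3\pi t})\\&=-\tfrac2\pi e^{-\pi t}\sin\pi s-2t^2e^{-2\pi t}(1-2\sin^2\pi s)+O(te^{-2\pi t}).\end{aligned}$$
For large $t$ this is at most $-t^2e^{-2\pi t}$, uniformly in $s$.

Also $\zeta(w_0(z))=z+2z(1-z)q+O(t^3e^{-2\pi t})$. Its imaginary part exceeds $t-1$, and its real part is
$$s+2t^2e^{-\pi t}\cos\pi s+O(te^{-\pi t})\in(0,1).$$
Fix $T\ge50$ so large that these estimates hold at $t=T$ and $T^2>2K_0e^{2\pi}$. Then (d) and (e) hold with strict inequalities for $\eta=0$ and $s\le1$. By continuity they persist for small $\eta$ and small $s_1-1$.

*Property* (a). The function $\operatorname{Re}w_0$ is bounded and harmonic on $0\le s\le1$. It is positive on both boundary lines by (27) and (28), hence positive throughout. On $[0,1]$,
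$$\frac{w_0'}{w_0}=\frac1{s(1-s)}-\frac\pi{\sin\pi s}>0,$$
with value 1 at the endpoints. Both facts persist for small $\eta$ and $|t|\le T$.

The function $V_0(s)=s/w_0(s)=(1-s)\tan(\pi s/2)$ has positive derivative on $[0,1)$, with $V_0(1)=2/\pi$ and $V_0'(1)=0$. Moreover,
$$wV'=w_0V_0'+\eta s(2-\pi^2\sin\pi s).$$
The last term is positive near $s=1$. So $V'>0$ on $[0,1]$ for small $\eta>0$, and $V(1)<2/\pi$. Property (a) follows if $s_1$ is close enough to 1.

*Property* (c). The function $\Psi(t,\eta)=\operatorname{Re}m(1+it)-\ln\operatorname{Re}w(1+it)$ is analytic and even in $t$. It vanishes if $t=0$ or $\eta=0$. For $z=1+it$, (27) gives $w_0/\operatorname{Re}w_0=z$. Hence, by (12),
$$\partial_\eta\Psi(t,0)=\operatorname{Re}\big[\sin\pi z-\pi z\cos\pi z-z^2-z(1-2z-\pi\cos\pi z)\big]=-t^2 .$$
Thus $\Psi=-\eta t^2+O(\eta^2t^2)$ on $|t|\le T$, which proves (c) for small $\eta$.

*Property* (b). First let $\eta=0$ and $0\le v\le2/\pi$. The function
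$$P=\partial_t\operatorname{Re}[m_0(z)-vw_0(z)]$$
is harmonic in the half-strip $0\le s\le1$, $t\ge0$. It vanishes at $t=0$ and tends to zero as $t\to\infty$. For $s=1$ and $t>0$, (27) gives $P=Y'(1/Y-v)<0$. For $s=0$ and $t>0$, (28) gives
$$P=-\frac t{1+t^2}\Big[1-\frac{2v}{(1+t^2)Y}\Big]+\frac{vY'}{(1+t^2)Y^2}<0 .$$
Here we used $(1+t^2)Y\ge\sqrt2>4/\pi$, which follows from $\tanh x\ge x/\sqrt{1+x^2}$. By the maximum principle, $P<0$ for all $t>0$ and $0\le s\le1$.

Now consider
$$Q(s,t,\eta)=t^{-2}\big\{\operatorname{Re}[m(z)-V(s)w(z)]-m(s)+s\big\}.$$
It is analytic in $(s,t^2,\eta)$, and $Q(s,0,\eta)=-\frac12w'(s)V'(s)$. We have shown that $Q(s,t,0)<0$ on $[0,1]\times[-T,T]$, except at $(s,t)=(1,0)$. Near that point, (27) gives
$$Q(1,t,0)=t^{-2}\Big[\ln\frac{2Y}\pi-\frac{2Y}\pi+1\Big]=-\frac{\pi^4t^2}{288}+O(t^4).$$
So $Q$ decreases in $t^2$ in a fixed neighborhood of $(1,0,0)$. In that neighborhood, for $s\le1$ and small $\eta>0$, property (a) gives $Q(s,t,\eta)\le Q(s,0,\eta)<0$. Outside it, $Q<0$ for small $\eta$ by continuity.

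Fix such an $\eta>0$. By compactness, $Q\le-c$ on $[0,s_1]\times[-T,T]$ for some $s_1>1$ and $c>0$. ▲
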